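# On the Ordering Conjecture for Tree-Like Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gogacz and Marcinkowski hoped that a set of rules fails to be finitely controllable (FC) only when it defines an ordering, and then found a counterexample. We repair their idea for *tree-like* theories. These consist of arbitrary datalog rules, together with existential rules whose frontier is a single variable or is guarded by a predicate that those datalog rules do not derive. All constant-free single-head theories over a binary signature are tree-like. We prove that a tree-like theory has a finite countermodel for a query if and only if it has an ω-categorical countermodel without the strict order property. We also characterize the datalog queries whose countermodels of bounded treewidth map to countermodels of bounded size. For a regular (for example MSO-definable) datalog program, we show that all tree-like theories over it are FC if and only if none of them defines an ordering. The proofs use a theorem of Auinger, Bitterlich and Otto on finite groups.

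## 1 Introduction

A theory $\mathcal T$, that is, a finite set of datalog rules and tuple generating dependencies (TGDs), describes a database of which only a part $D$ is known. Databases are finite, but the usual tools for answering queries in this setting, above all the chase, reason about arbitrary structures. For the following theories this does no harm.

**Definition 1.** A *countermodel* for $(\mathcal T,D,Q)$ is a model of $\mathcal T$ that contains a homomorphic image of $D$ and does not satisfy $Q$. The theory $\mathcal T$ is *finitely controllable* (FC) if, for every finite $D$ and every Boolean conjunctive query (CQ) $Q$, a finite countermodel exists whenever any countermodel does.

Inclusion dependencies are FC [R11]. So are guarded and frontier-guarded TGDs [BGO14, BCS15], sticky TGDs [GM17], and binary theories with the Bounded Derivation Depth property (BDD) [GM13]. A list of classes does not say *why* a theory is or is not FC. In [GM13, Section 5.5] Gogacz and Marcinkowski proposed an explanation.

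**Definition 2** ([GM13]). $\mathcal T$ *defines an ordering* if, for some $D$, a CQ $\Psi(x,y)$ is a strict total order on an infinite subset of $Chase(D,\mathcal T)$, while $Chase(D,\mathcal T)\not\models\exists x\,\Psi(x,x)$.

Such a theory is not FC, because a homomorphism from the chase to a finite model identifies two elements of the ordered set. The *ordering conjecture* was the converse. It would have tied FC to model-theoretic stability, and its authors hoped to deduce from it that BDD implies FC. They refuted it themselves.

**Example 1** ([GM13]). Both theories below contain the rule $E(x,y)\Rightarrow\exists z\,E(y,z)$.

- $\mathcal T_1$ also says that $E$ is transitive. Let $D_1=\{E(a,b)\}$ and $Q_1=\exists x\,E(x,x)$.
- $\mathcal T_2$ also contains $R(x,y),E(x,x'),E(y,z),E(z,y')\Rightarrow R(x',y')$. Let $D_2=\{E(a,b),R(a,a)\}$ and $Q_2=\exists x,y\,E(x,y)\wedge R(y,y)$.

In both cases there are countermodels, and all of them are infinite. Only $\mathcal T_1$ defines an ordering.

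It was recently shown that even universal models of bounded treewidth do not guarantee FC [OT26]. We therefore look for the ordering outside the chase, in the ω-categorical countermodels. We do this for the following theories.

**Definition 3.** Let $\Pi$ be a finite set of datalog rules. A theory $\mathcal T\supseteq\Pi$ is *tree-like over $\Pi$* if the frontier of every rule in $\mathcal T\setminus\Pi$ either has at most one variable, or is contained in a body atom whose predicate occurs in no head of $\Pi$.

Nothing is assumed about $\Pi$, so the chase need not resemble a tree at all. Single-head binary theories are tree-like over their datalog rules. Frontier-guarded theories are tree-like over $\emptyset$.

**Theorem 1 (The main result).** *Let $\mathcal T$ be tree-like, $D$ finite, and $Q$ a union of Boolean CQs. Then $(\mathcal T,D,Q)$ has a finite countermodel if and only if it has an ω-categorical countermodel without the strict order property.*

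Finite structures count as ω-categorical here, so only "if" needs a proof. The theorem says that finite countermodels can be missing for just two reasons. One is *counting*: no countermodel has finitely many types of tuples of each length. The other is *ordering*: such countermodels exist, but each of them carries a definable order with an infinite chain. The two theories of Example 1 exhibit these two reasons (see Section 2.1).

We next ask which datalog rules cause the trouble. A *datalog query* $P=(\Pi,Q)$ holds in a structure $A$ if the closure $\Pi(A)$ of $A$ under $\Pi$ satisfies the union of Boolean CQs $Q$. Otherwise $A$ is *$P$-free*. Both reasons can be expressed in terms of $P$ alone.

**Definition 4.** A CQ is *consistent* if its canonical database is $P$-free. For a CQ $\alpha(x_1,\dots,x_n)$, let $Con(\alpha)$ be the set of CQs $\gamma(x_1,\dots,x_n)$ such that $\alpha\wedge\gamma$ is consistent. The query $P$ is *regular* if for each $n$ there are only finitely many sets $Con(\alpha)$. A program $\Pi$ is *regular* if $(\Pi,Q)$ is regular for every $Q$, over any signature containing that of $\Pi$.

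This is the Myhill–Nerode condition. It holds for all programs whose relations are definable in monadic second-order logic (MSO), such as monadic datalog and nested transitive closures.

**Definition 5.** A *link* is an equality-free CQ $\Phi(\bar z,\bar x,\bar y)$ with distinct free variables and $|\bar x|=|\bar y|\ge1$. The *$\Phi$-path* of length $n\geq 1$ is the canonical database of $\bigwedge_{i<n}\Phi(\bar z,\bar x_i,\bar x_{i+1})$. The *$\Phi$-cycle* results from identifying $\bar x_n$ with $\bar x_0$. We say that $P$ *enforces an ordering* if, for some link $\Phi$, all $\Phi$-paths are $P$-free and no $\Phi$-cycle is.

**Theorem 2.** *For every datalog query $P$ the following are equivalent.*

1. *For each $w$ there is $N$ such that every finite $P$-free structure of treewidth less than $w$ maps homomorphically to a $P$-free structure with at most $N$ elements.*
2. *$P$ is regular and does not enforce an ordering.*
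3. *There are finitely many ω-categorical structures without the strict order property such that a finite structure is $P$-free if and only if it maps homomorphically to one of them.*

*If $P$ is regular, these are also equivalent to:*

4. *Every sentence of the guarded fragment that has a $P$-free model has a finite $P$-free model.*

For regular programs we recover the ordering conjecture with Definition 2 unchanged, provided the existential rules are allowed to vary.

**Theorem 3.** *Let $\Pi$ be a regular program. All tree-like theories over $\Pi$ are FC if and only if none of them defines an ordering. Moreover, if one of them is not FC, then $\Pi$ together with two linear TGDs defines an ordering.*

The proviso is necessary. Section 5.2 gives a tree-like theory over a regular program that is not FC and defines no ordering.

For nonrecursive queries, condition 1 of Theorem 2 is an instance of the restricted dualities of Nešetřil and Ossona de Mendez [NO08], and is close to the Main Lemma of [GM13]. Condition 4 is then the theorem of Bárány, Gottlob and Otto [BGO14]. For recursive queries, the closest work we know is [FFP20], which classifies path queries by the shape of their underlying graphs, and [DK18], which treats equivalence relations. Restricting guards to underived predicates follows [ABBV18]. For BDD theories, large loop-free tournaments were excluded in [LOT25].

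In model theory it is folklore that an ω-categorical structure with the strict order property satisfies a sentence with no finite model (see [K19]). Converses for all first-order sentences are known for special structures, such as ω-stable ω-categorical ones [CHL85] and limits of free amalgamation classes [F26]. Theorem 1 is a converse for special sentences and all ω-categorical structures.

Section 2 develops the tools and states the Main Lemma. Section 3 deduces the three theorems from it, and Section 4 proves it. Section 5 discusses applications and limitations.

### 1.1 Rules, guards and orbits – preliminaries

Signatures are finite and relational, with no constants and no nullary predicates. Structures are nonempty and countable.

A TGD has the form $\beta(\bar x,\bar y)\Rightarrow\exists\bar z\,\eta(\bar x,\bar z)$, where $\beta,\eta$ are conjunctions of atoms and $\bar x$ is the *frontier*. It is *linear* if $\beta$ is a single atom. The chase is the non-oblivious one, as in [GM13]. A datalog rule may have head variables that are absent from its body; they range over all elements. The input of a datalog program may contain atoms of any predicate. Rules and the queries $Q$ contain no equalities. Other CQs may contain them, and equated variables are identified in the canonical database.

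Datalog queries are preserved by homomorphisms. Unfolding a derivation gives the following standard fact [FV98].

(♠1) For every $P$ there is $k$ such that each structure satisfying $P$ receives a homomorphism from a finite structure of treewidth less than $k$ satisfying $P$.

A set of elements is *guarded* if it has at most one element or is contained in the arguments of an atom. A *guarded bisimulation* is a nonempty family of partial isomorphisms with the following property: for each member $f$ and each guarded set of either structure, some member has this set as its domain (respectively, range) and agrees with $f$ on the common part. Sentences of the guarded fragment (GF) are invariant under guarded bisimulations [ANB98]. Every satisfiable GF sentence has a finite model [G99].

A structure $B$ is *ω-categorical* if $\mathrm{Aut}(B)$ has finitely many orbits on $B^n$ for every $n$. *Invariant* means preserved by $\mathrm{Aut}(B)$. For such $B$, the invariant relations are exactly the first-order definable ones. $B$ has the *strict order property* (SOP) if some invariant strict partial order on some $B^n$ has an infinite chain. Equivalently, such an order relates two tuples from one orbit.

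Guarded second-order logic (GSO) extends MSO by quantifiers over sets of guarded tuples. If $P$ is GSO-definable on finite structures, then the finite $P$-free structures are exactly those that map to one of finitely many ω-categorical structures [BKR21]. The set $Con(\alpha)$ is determined by the relations that $\alpha$ defines in these structures, so $P$ is regular. Consequently $\Pi$ is regular if all relations of $\Pi(A)$ are uniformly GSO-definable in finite structures $A$.

## 2 Orbits and atlases

### 2.1 The main ideas and the structure of the proof

Neither assumption in Theorem 1 can be dropped.

**Example 2.** The rational order is an ω-categorical countermodel for $(\mathcal T_1,D_1,Q_1)$, and it has SOP.

The chase of $D_2$ under $\mathcal T_2$ has bounded degree, so it is stable and has no SOP. But no countermodel for $(\mathcal T_2,D_2,Q_2)$ is ω-categorical. In an ω-categorical model, the powers of $E$ form a finite semigroup, so $E^p=E^{2p}$ for some $p\geq1$. Hence some element $c$ is reached from $a$ both in $p$ and in $2p$ steps. The datalog rule then derives $R(c,c)$, and $Q_2$ holds.

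Let $B$ be an ω-categorical countermodel without SOP. It is easy to find a finite $A$ that looks like $B$ on every guarded set. The datalog rules, however, may derive too much from the cycles of $A$. So we replace $A$ by a finite cover, and justify each atom derived in the cover by a *tree* of guarded sets. Trees can always be mapped to $B$.

A rule application may join such trees into a cycle, which we must then open without moving its marked points. Along a path in a tree, the information passed on is one of finitely many invariant relations. When a relation repeats, the absence of SOP implies that nothing was lost in between. Thus each path consists of boundedly many reversible stretches and single steps. There are finite groups in which cycles made of boundedly many such pieces can be opened, and one of them will give the cover.

### 2.2 Atlases

**Definition 6.** An *atlas* of $A$ in $B$ assigns to each guarded set $s$ of $A$ an orbit $\lambda(s)$ of $\mathrm{Aut}(B)$ on the maps $s\to B$. We require that members of $\lambda(s)$ are homomorphisms from $A{\upharpoonright}s$ to $B$, and that for $s\subseteq t$ the restrictions to $s$ of the members of $\lambda(t)$ form $\lambda(s)$.

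An atlas is weaker than a homomorphism. For instance, a directed triangle has an atlas in $(\mathbb Q,<)$.

**Lemma 1.** *Suppose that a model of a GF sentence $\varphi$ maps homomorphically to an ω-categorical $B$. Then some finite model of $\varphi$ has an atlas in $B$.*

*Proof.* Let $w$ be the maximal arity. Take a fresh predicate $L_O$, called a label, for each orbit $O$ of tuples of length between $1$ and $w$. Extend $\varphi$ by guarded axioms saying that:

- every element has a label, and no tuple has two labels;
- if $R(\bar x)$, then $L_O(\bar x)$ for some $O\subseteq R^B$;
- if $L_O(\bar x)$, then $L_{O\circ f}(\bar x\circ f)$, for each selection $f$ of at most $w$ coordinates, with repetitions allowed.

The extended sentence is satisfiable: in the given model, label each tuple by the orbit of its image. Take a finite model, and let $A$ be its reduct to the original signature. An enumeration $\bar a$ of a nonempty guarded set $s$ of $A$ has a unique label $O$. Put $\lambda(s)=\{\bar a\mapsto\bar b:\bar b\in O\}$, and let $\lambda(\emptyset)$ consist of the empty map. The axioms make $\lambda$ an atlas. ∎

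### 2.3 Where the ω-categorical structures come from

Fix a datalog query $P$. A *template* is a $P$-free structure $B$ with the following property: if $h$ is a homomorphism from $B$ to a $P$-free structure and a CQ holds at $h(\bar b)$, then it already holds at $\bar b$ in $B$.

Every $P$-free structure maps to a template. To see this, treat all pairs of a CQ and a tuple in turn, make the CQ true at the tuple whenever $P$-freeness allows it, and take the direct limit. The limit is $P$-free by (♠1). The next lemma is a version of a criterion from [BHM12].

**Lemma 2.** *Let $P$ be regular and $B$ a template. Then $B$ is ω-categorical. Each tuple $\bar b$, possibly empty, satisfies a CQ $\alpha_{\bar b}$ that defines its orbit, and the CQs true at $\bar b$ are exactly the members of $Con(\alpha_{\bar b})$.*

*Proof.* Among the CQs true at $\bar b$, choose $\alpha_{\bar b}$ with $Con(\alpha_{\bar b})$ minimal under inclusion. Every CQ true at $\bar b$ lies in this set.

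Conversely, let $\gamma\in Con(\alpha_{\bar b})$. By minimality, $\gamma\in Con(\alpha_{\bar b}\wedge\beta)$ for every $\beta$ true at $\bar b$. So, by (♠1), gluing the canonical database of $\gamma$ to $B$ at $\bar b$ gives a $P$-free structure. As $B$ is a template, $\gamma$ holds at $\bar b$. In particular, tuples of each length realize only finitely many sets of CQs.

Suppose $\bar c$ satisfies $\alpha_{\bar b}$. Every CQ true at $\bar c$ is in $Con(\alpha_{\bar b})$, hence true at $\bar b$. This applies to $\alpha_{\bar c}$, so by symmetry $\bar b$ and $\bar c$ satisfy the same CQs. For any element $d$, the tuple $\bar c$ then satisfies $\exists y\,\alpha_{\bar bd}(\bar x,y)$. So there is $e$ such that $\bar bd$ and $\bar ce$ again satisfy the same CQs. Back and forth gives an automorphism taking $\bar b$ to $\bar c$. ∎

**Lemma 3.** *If $P$ is regular and some template has SOP, then $P$ enforces an ordering.*

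*Proof.* Let $\bar a_0<\bar a_1<\cdots$ be a chain in an invariant strict order of the template $B$. By Ramsey's theorem we may assume that all pairs $(\bar a_i,\bar a_j)$ with $i<j$ lie in one orbit. After deleting repeated coordinates and reordering, we have $\bar a_i=\bar c\,\bar d_i$, where $\bar c,\bar d_0,\bar d_1,\dots$ are pairwise disjoint and have no repetitions.

Let $\Phi=\alpha_{\bar c\bar d_0\bar d_1}\wedge\alpha_\emptyset$. It does not force two free variables to be equal, so its equalities can be eliminated and it is a link. All $\Phi$-paths map to $B$, so they are $P$-free.

Suppose a $\Phi$-cycle is $P$-free. The Boolean CQ describing it implies $\alpha_\emptyset$, so it belongs to $Con(\alpha_\emptyset)$ and holds in $B$. This gives a cycle of $<$, which is impossible. ∎

### 2.4 The Main Lemma

**Lemma 4 (The Main Lemma).** *Let $P$ be a datalog query, and let $B$ be a $P$-free ω-categorical structure without SOP. Every finite structure with an atlas in $B$ is guarded bisimilar to a finite $P$-free structure.*

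Section 3 uses only this statement, and Section 4 does not depend on Section 3.

## 3 From the Main Lemma to Theorems 1, 2 and 3

Lemmas 1 and 4, with the invariance of GF, give the following.

**Lemma 5.** *Suppose that a model of a GF sentence $\varphi$ maps homomorphically to a $P$-free ω-categorical structure without SOP. Then $\varphi$ has a finite $P$-free model.*

It is enough to have a homomorphism for the signature of $P$. The other predicates of $\varphi$ can be interpreted in the target as full relations.

### 3.1 Hiding the rule bodies inside the query

**Lemma 6.** *Let $\mathcal T$ be tree-like over $\Pi$, and let $D,Q$ be given. There are a GF sentence $\varphi$ and a query $P=(\Pi,Q')$ such that:*

*(a) every countermodel for $(\mathcal T,D,Q)$ expands, by first-order definable relations, to a $P$-free model of $\varphi$;*

*(b) if $A$ is a $P$-free model of $\varphi$, then $\Pi(A)$ is a countermodel.*

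*Proof.* Regard $D$ as one more TGD, with an empty body. Give each TGD with an empty frontier a dummy frontier variable. Consider each TGD $\rho:\beta(\bar x,\bar y)\Rightarrow\exists\bar z\,\eta(\bar x,\bar z)$ outside $\Pi$. Let $g$ be its guard from Definition 3, or $x=x$ if the frontier is a single variable $x$. Take fresh predicates $W_\rho,N_\rho$, and put into $\varphi$ the universal closures of

$$W_\rho(\bar x,\bar z)\to\eta(\bar x,\bar z)\qquad\text{and}\qquad g\to N_\rho(\bar x)\vee\exists\bar z\,W_\rho(\bar x,\bar z).$$

Let $Q'$ be the union of $Q$ and all the queries $\exists\bar x\bar y\,(\beta\wedge N_\rho(\bar x))$.

For (a), interpret $W_\rho$ as $\eta$ and $N_\rho$ as $\neg\exists\bar y\,\beta$.

For (b), suppose $\Pi(A)\models\beta(\bar a,\bar b)$. The guard holds in $A$, since $\Pi$ does not derive it. The atom $N_\rho(\bar a)$ is false, since $Q'$ fails. Hence $A\models\exists\bar z\,\eta(\bar a,\bar z)$. ∎

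**Proof of Theorem 1.** Expand the given ω-categorical countermodel as in Lemma 6(a). This does not change its automorphisms. Lemma 5, applied to the identity map, gives a finite $P$-free model $A$ of $\varphi$. Then $\Pi(A)$ is a finite countermodel. ∎

### 3.2 Proof of Theorem 2

**(2) implies (3).** Every finite $P$-free structure maps to a template. Templates are ω-categorical and have no SOP, by Lemmas 2 and 3. The finite structures that map to a template are determined by its set $Con(\alpha_\emptyset)$. There are finitely many such sets, so finitely many templates suffice.

**(3) implies (1).** Let $B$ be one of the structures in (3). It is $P$-free because its finite substructures are. Expand it by a predicate $L_O$ for each orbit $O$ of nonempty tuples of length at most $w$. Let $\varphi$ be the conjunction of all sentences of the following forms that are true in this expansion:

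$$\exists x\,L_O(x),\qquad L_O(\bar x)\to\exists y\,L_{O'}(\bar x,y),\qquad L_O(\bar x)\to\theta(\bar x).$$

Here $\theta$ is an atom over some of the variables $\bar x$, and free variables are universally quantified. By Lemma 5, $\varphi$ has a finite $P$-free model $H$.

Let $X$ be finite, of treewidth less than $w$, with a homomorphism $h:X\to B$. Traverse a tree decomposition of $X$ from its root. We map each bag $\bar a$ to a tuple of $H$ labelled by the orbit of $h(\bar a)$. The elements shared with the parent bag are already mapped to a correctly labelled tuple, and the axioms let us add the others one at a time. The result is a homomorphism $X\to H$. Take for $N$ the largest size of the finitely many structures $H$.

**(1) implies (2).** For a fixed link $\Phi$, the $\Phi$-paths have bounded treewidth. A map from a long path to a structure of bounded size identifies two of the tuples $\bar x_i$. So if all paths are $P$-free, then some cycle maps to a $P$-free structure and is itself $P$-free. Thus $P$ enforces no ordering.

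For regularity, take $k$ from (♠1) and fix $n$. Call a CQ with $n$ free variables *thin* if deleting the free variables from its canonical database leaves treewidth less than $k$. We claim:

(♠2) $\alpha\wedge\gamma$ is inconsistent if and only if $\alpha$ and $\gamma$ have thin consequences $\alpha'$ and $\gamma'$ with $\alpha'\wedge\gamma'$ inconsistent.

"If" is clear. For "only if", eliminate the equalities involving quantified variables. Let $h$ map a finite structure $X\models P$ of treewidth less than $k$ to the canonical database of $\alpha\wedge\gamma$. For each atom of $X$, choose an atom of $\alpha$ or of $\gamma$ that gives its image. Define $\alpha'$ as follows.

- Its quantified variables are the elements of $X$ sent to quantified variables of $\alpha$.
- Its atoms are the atoms of $X$ assigned to $\alpha$. Each argument sent to a free variable is replaced by the variable at that position of the chosen atom.
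- Its equalities are those of $\alpha$.

Define $\gamma'$ in the same way. Both are thin, $h$ shows that they follow from $\alpha$ and $\gamma$, and $X$ maps to the canonical database of $\alpha'\wedge\gamma'$. This proves (♠2).

A conjunction of two thin CQs has treewidth less than $k+n$. By (1), it is consistent exactly when it is satisfiable in a member of a fixed finite set $\mathcal H$ of finite $P$-free structures. Call the family of relations that a thin CQ defines in the members of $\mathcal H$ its *profile*. There are finitely many profiles. By (♠2), $Con(\alpha)$ depends only on the set of profiles of the thin consequences of $\alpha$. So $P$ is regular.

**(2) implies (4).** A $P$-free model of the sentence maps to a template. Apply Lemmas 2, 3 and 5.

**For regular $P$, (4) implies (2).** Suppose $P$ enforces an ordering through $\Phi=\exists\bar u\,\Phi_0(\bar z,\bar x,\bar u,\bar y)$. With fresh $K$ and $L$, consider the linear TGD

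(♠3) $K(\bar z,\bar x)\Rightarrow\exists\bar u\bar y\ \ L(\bar z,\bar x,\bar u,\bar y)\wedge\Phi_0\wedge K(\bar z,\bar y).$

Together with $\exists\bar z\bar x\,K(\bar z,\bar x)$ it is a GF sentence. The infinite $\Phi$-path gives a $P$-free model. Every finite model contains a homomorphic image of a $\Phi$-cycle, so (4) fails. ∎

### 3.3 Proof of Theorem 3

We already know that a theory that defines an ordering is not FC. Suppose that some tree-like theory over the regular program $\Pi$ is not FC. By Lemma 6 and Theorem 2, some query $P=(\Pi,Q)$ enforces an ordering, through a link $\Phi=\exists\bar u\,\Phi_0$. We must turn this into an ordering in the sense of Definition 2.

Let $\Lambda$ be the two-way infinite $\Phi$-path. It consists of the parameters $\bar z$ and of elements $\bar x_i,\bar u_i$ at each *position* $i\in\mathbb Z$. Put $M=\Pi(\Lambda)$. Shifting all positions is an automorphism of $M$. Since all finite paths are $P$-free, $M\not\models Q$.

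(♠4) There is $p\ge1$ with the following property. Suppose the entries of a tuple $\bar a$ avoid $p+1$ consecutive positions. Then moving all entries on the right of this gap by $p$ to the right does not change the truth of any atom $R(\bar a)$ in $M$.

To prove this, let $P_R=(\Pi,\exists\bar v\,R(\bar v)\wedge C(\bar v))$, with $C$ fresh. The atom $R(\bar a)$ holds in $M$ if and only if $P_R$ holds in a long enough finite segment of $\Lambda$ with $C(\bar a)$ added. View the path of length $m$ as a CQ with free variables $\bar z,\bar x_0,\bar x_m$. By regularity there are $m<m'$ such that the paths of these two lengths have the same set $Con$ for each of the finitely many queries $P_R$. One can therefore replace the other inside the gap. Take $p=m(m'-m)$ and make the replacement $m$ times.

Split the non-parameter entries of a tuple $\bar a$ into two groups, and write $\bar a(d)$ for the result of moving the second group by $d$. By (♠4), the truth values of $R(\bar a(jp))$ and of $R(\bar a(-jp))$ are both constant for large $j$. Call $M$ *balanced* if these two constants agree for every $R$, every $\bar a$ and every splitting. The next two lemmas finish the proof.

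**Lemma 7.** *If $M$ is balanced and $M\not\models Q$, then some $\Phi$-cycle is $(\Pi,Q)$-free.*

*Proof.* Let $k\ge2$ bound the arities and the numbers of variables in the rules of $\Pi$ and the disjuncts of $Q$. Let $n\ge k(p+2)$ be a multiple of $p$. Any set of at most $k$ elements of the $\Phi$-cycle of length $n$ avoids $p+1$ consecutive positions. Cutting the cycle in such a gap lifts the set to $\Lambda$. Define $M_n$ on the elements of the cycle by declaring an atom true if its lift is true in $M$.

This does not depend on the cut. Up to a shift, two different lifts have the form $\bar a$ and $\bar a(-n)$. In the first, the second group lies on the right of the first group. In the second, it lies on the left. In both, at least $p+1$ unused positions separate the groups. By (♠4), the two atoms have the same truth values as $R(\bar a(jp))$ and $R(\bar a(-n-jp))$ for large $j$. These agree because $M$ is balanced.

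Hence every substructure of $M_n$ with at most $k$ elements embeds in $M$. So $M_n$ satisfies $\Pi$ and not $Q$. It also contains all atoms of the cycle, because each of them involves at most two consecutive positions. ∎

**Lemma 8.** *If $M$ is not balanced, then $\Pi$ together with two linear TGDs defines an ordering.*

*Proof.* Take (♠3) and its mirror image

$$K'(\bar z,\bar y)\Rightarrow\exists\bar x\bar u\ \ L(\bar z,\bar x,\bar u,\bar y)\wedge\Phi_0\wedge K'(\bar z,\bar x).$$

The chase of $\{K(\bar z,\bar x_0),K'(\bar z,\bar x_0)\}$ is $M$, together with atoms of $K$ and $K'$ and one $L$-atom for each position. Let $t_i$ be the first entry of $\bar x_i$. Using $L$-atoms, a CQ can say that an element is some $t_i$, and can identify the parameters and any element at a fixed distance from position $i$.

Exchanging the groups if necessary, we have $R,\bar a$ and $j_0\geq1$ such that $R(\bar a(jp))$ is true and $R(\bar a(-jp))$ is false for all $j\ge j_0$. Let $\Psi(t,t')$ say that $t=t_i$ and $t'=t_{i'}$ for some $i,i'$, and that $R$ holds of $\bar a$ with the first group moved by $i$ and the second by $i'-j_0p$. Then $\Psi(t_i,t_{i'})$ holds exactly when $R(\bar a(i'-i-j_0p))$ does. So $\Psi$ has no loop, and it is a strict total order on the elements $t_i$ with $i$ divisible by $2j_0p$. ∎

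## 4 Proof of the Main Lemma

Fix $P=(\Pi,Q)$, the structure $B$, and a finite $A$ with an atlas $\lambda$ in $B$. Let $k$ bound the number of variables plus the number of argument positions in each rule of $\Pi$ and each disjunct of $Q$.

### 4.1 Walks and states

A *letter* is a pair $(s,t)$ of distinct guarded sets of $A$, one contained in the other. Its inverse is $(t,s)$. A *walk* is a word $(s_0,s_1)(s_1,s_2)\cdots(s_{m-1},s_m)$.

Let $[s,t]$ be the set of pairs in $\lambda(s)\times\lambda(t)$ that agree on $s\cap t$. For a walk $w$, let $[w]$ be the composition of these relations, from left to right. It is invariant, and $[w^{-1}]$ is its converse. By Definition 6, every member of $\lambda(s_0)$ has a $[w]$-successor.

A *state* is a triple $(s,V,S)$, where $s$ is guarded, $V\subseteq\{1,\dots,k\}$, and $S\subseteq B^V\times\lambda(s)$ is invariant. Since $B$ is ω-categorical, there are finitely many states, say $q$. We write $S[w]$ for the composition of $S$ with $[w]$. For each walk $w$ from $s$ we have $S\subseteq S[w][w^{-1}]$.

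The next lemma is the only place in this section where the absence of SOP is used.

**Lemma 9.** *Let $(s,V,S)$ be a state, and let $z$ be a closed walk from $s$ with first letter $x$. If $S[z]=S$, then $S[x][x^{-1}]=S$.*

*Proof.* Let $\rho$ be the transitive closure of $[z]$. Then $\rho\setminus\rho^{-1}$ is an invariant strict partial order on the single orbit $\lambda(s)$, so it is empty. Thus $[z^{-1}]\subseteq\rho$. From $S[z]=S$ we get $S\rho=S$, and hence $S[z^{-1}]\subseteq S$. Writing $z=xv$, we obtain

$$S\subseteq S[x][x^{-1}]\subseteq S[x][v][v^{-1}][x^{-1}]=S[z][z^{-1}]\subseteq S.\qquad∎$$

Let $Y$ be the disjoint union of the guarded sets, the pairs $(s,a)$ with $a\in s$, and the states. A letter $x=(s,t)$ acts on $Y$ by the following partial map, undefined elsewhere:

- $s\mapsto t$;
- $(s,a)\mapsto(t,a)$, if $a\in s\cap t$;
- $(s,V,S)\mapsto(t,V,S[x])$, if $S[x][x^{-1}]=S$.

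The letter $x^{-1}$ acts as the inverse map. So all words act by partial bijections, and the action has four properties.

**(a)** A word is defined on $s$ exactly when it is a walk from $s$. It then sends $s$ to the end of the walk.

**(b)** If $w$ is defined on $(s,a)$, then $f(a)=g(a)$ for all $(f,g)\in[w]$.

**(c)** If $w$ sends $(s,V,S)$ to $(t,V,S')$, then $S[w]=S'$.

**(d)** If $z$ is a closed walk from $s$ and $S[z]=S$, then $z$ sends $(s,V,S)$ to itself.

The first three are immediate. For (d), if $z=uv$ then $S[u][vu]=S[u]$. So Lemma 9 applies at each letter of $z$.

### 4.2 How the finite structure is built

We use the following strengthening of Ash's theorem [A91]. It is Theorem 4.1 of [ABO25], specialized to cycle graphs and to the inverse monoid generated by the given partial bijections.

**Theorem 4 (Auinger, Bitterlich, Otto).** *Let a finite set of letters act on a finite set $Y$ by partial bijections, with formal inverses acting as inverses, and let $n\ge1$. There is a finite group $G$, generated by the images of the letters, with the following property. Whenever $w_1,\dots,w_d$ are words with $d\le n$ and $w_1\cdots w_d=1$ in $G$, there are words $w'_1,\dots,w'_d$ such that:*

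- *$w'_i$ and $w_i$ have the same value in $G$;*
- *$w'_i$ and $w_i$ act on $Y$ by the same partial bijection;*
- *$w'_1\cdots w'_d=1$ in the free group.*

The first item is absent from Ash's theorem. We need it because a rule application must not move the elements about which it derives an atom.

Take such a $G$ for our action and $n=2q+1$. The letter $x=(s,t)$ leads from the pair $(s,g)$ to the *adjacent* pair $(t,gx)$, where $g\in G$. The pairs reachable from $(\emptyset,1)$ are called *nodes*.

For each node $\nu=(s,g)$ take a copy of $A{\upharpoonright}s$. For adjacent nodes, identify the copies of each element that their sets share. Call the resulting finite structure $\hat A$, and write $a_\nu$ for the copy of $a$ at $\nu$. Then $a_\nu=a'_{\nu'}$ if and only if $a=a'$ and some walk from $\nu$ to $\nu'$ is defined on $(s,a)$.

The map $a_\nu\mapsto a$ is a homomorphism $\hat A\to A$. On the copy at $\nu$ it is an isomorphism onto $A{\upharpoonright}s$. These isomorphisms form a guarded bisimulation. Indeed, every guarded set of $\hat A$ is the copy at some node. Conversely, given $\nu=(s,g)$ and a guarded set $t$ of $A$, walking from $s$ through $s\cap t$ to $t$ reaches a copy of $t$ that agrees with the copy at $\nu$ on $s\cap t$.

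It remains to show that $\hat A$ is $P$-free.

### 4.3 Opening a cycle

**Definition 7.** A *pattern* is a finite tree $\tau$ with a node assigned to each vertex, so that adjacent vertices get adjacent nodes, together with a set $V\subseteq\{1,\dots,k\}$ of *marks*. Write $s(v)$ for the guarded set in the node of the vertex $v$. Each mark is placed at one vertex $v$ and names an element $a\in s(v)$. Its *value* is the copy of $a$ at the node of $v$.

A *solution* chooses $f_v\in\lambda(s(v))$ for every vertex $v$, so that the choices at adjacent vertices agree on their common domain. Its *output* is the tuple $b\in B^V$ that sends a mark naming $a$ at $v$ to $f_v(a)$. Let $Out(\tau)$ be the set of outputs.

Since $\tau$ is a tree, any choice at one vertex extends to a solution. Two marks with the same value may still get different outputs. The following lemma removes this defect. Its division of a path into pieces is modelled on Ash's method [A91].

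**Lemma 10.** *Let marks $i,j$ of a pattern $\tau$ have the same value. There is a pattern $\tau'$ with the same marks and values such that $Out(\tau')\subseteq Out(\tau)$ and $b_i=b_j$ for every $b\in Out(\tau')$.*

*Proof.* Let $v_0,\dots,v_m$ be the path from the vertex of $i$ to the vertex of $j$. Put $s_l=s(v_l)$ and $x_l=(s_{l-1},s_l)$. Deleting the edges of the path leaves trees $\tau_0,\dots,\tau_m$ with $v_l\in\tau_l$. Call the index $l$ *marked* if $\tau_l$ carries a mark. Both $0$ and $m$ are marked.

Consider the subpattern formed by $\tau_0,\dots,\tau_l$ and the path edges between them. Let $V_l$ be its set of marks. Let $S_l$ be the set of pairs consisting of the output of one of its solutions and the choice of that solution at $v_l$. Then $(s_l,V_l,S_l)$ is a state, and $Out(\tau)$ is the projection of $S_m$. For $l>0$ we have:

(♠5) If $l$ is not marked, then $S_l=S_{l-1}[x_l]$. If $l$ is marked, then $S_l$ consists of the pairs $(b\cup b',f)$ such that $(b,f)\in S_{l-1}[x_l]$ and some solution of $\tau_l$ has output $b'$ and chooses $f$ at $v_l$.

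**Cutting the path.** Start with $r=0$, and let $r'$ be the last index with the same state as $r$. Call $x_{r+1}\cdots x_{r'}$ a *loop*, omitting it if it is empty. If $r'<m$, call $x_{r'+1}$ a *step*, and continue with $r=r'+1$. No state is treated twice, so the path is cut into pieces $w_1,\dots,w_d$ with $d\le2q$.

The sets $V_l$ increase strictly at marked indices. So every marked index other than $0$ is the end of a step. By (♠5), a loop $z$ starting at $r$ satisfies $S_r[z]=S_r$. By (d), it sends the state at $r$ to itself.

The marks $i,j$ have the same value, so they name the same element $a$, and some walk $w_{d+1}$ from the node of $v_m$ to the node of $v_0$ is defined on $(s_m,a)$. Thus $w_1\cdots w_{d+1}=1$ in $G$. Let $w'_1,\dots,w'_{d+1}$ be the words given by Theorem 4. By (a), each $w'_e$ is a walk between the same guarded sets as $w_e$.

**The new pattern.** The reduced forms of the prefixes of $w'_1\cdots w'_{d+1}$ span a finite subtree of the Cayley graph of the free group. Assign to each of them the node to which it leads from the node of $v_0$. Let $u_e$ be the vertex given by the prefix $w'_1\cdots w'_e$. Since the whole word reduces to the empty word, $u_{d+1}=u_0$.

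For $1\le e\le d$ let $r(e)$ be the index at which $w_e$ ends, and let $r(0)=0$. The new words have the old values in $G$, so $u_e$ has the same node as $v_{r(e)}$. Whenever $r(e)$ is marked, attach a copy of $\tau_{r(e)}$, with its marks, by identifying $v_{r(e)}$ with $u_e$. This gives a pattern $\tau'$ with the old marks and values.

**Its solutions.** Take a solution of $\tau'$ with output $b$, and let $f_e$ be its choice at $u_e$. Then $(f_{e-1},f_e)\in[w'_e]$ for each $e$. We show by induction on $e\le d$ that

$$(b{\upharpoonright}V_{r(e)},\,f_e)\in S_{r(e)}.$$

For $e=0$ this holds because $\tau_0$ is attached at $u_0$.

If $w_e$ is a loop, then $w'_e$, like $w_e$, sends the state at $r(e-1)$ to itself. The claim follows from (c).

If $w_e$ is a step $(s,t)$, then $w'_e$ is defined on $(s,c)$ for every $c\in s\cap t$. By (b), $f_{e-1}$ and $f_e$ agree on $s\cap t$, so $(f_{e-1},f_e)\in[w_e]$. The claim follows from (♠5).

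The case $e=d$ gives $b\in Out(\tau)$. Finally, $w'_{d+1}$ is defined on $(s_m,a)$, so by (b)

$$b_j=f_d(a)=f_{d+1}(a)=f_0(a)=b_i.\qquad∎$$

### 4.4 Running the datalog rules

Call an atom $R(c_1,\dots,c_r)$ of $\Pi(\hat A)$, with $R$ occurring in $P$, *justified* if some pattern has marks $1,\dots,r$ with values $c_1,\dots,c_r$ and all its outputs lie in $R^{\Pi(B)}$. Such atoms of $\hat A$ itself are justified by one-vertex patterns, because the members of $\lambda(s)$ are homomorphisms.

Let $\psi$ be the body of a rule of $\Pi$, or the conjunction in a disjunct of $Q$. Suppose that a valuation in $\hat A$ of all variables of this rule or disjunct sends the atoms of $\psi$ to justified atoms. Take the justifying patterns. For each variable, take also a one-vertex pattern with one mark whose value is the value of that variable. Renumber the marks so that they are distinct; there are at most $k$ of them. Any two nodes are connected by a walk, so we can join all these trees into one pattern.

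Now apply Lemma 10, in turn, to each mark of an argument position and the mark of the variable at that position. The set of outputs never grows, so equalities already achieved are kept. In the final pattern, every output, read on the marks of the variables, satisfies $\psi$ in $\Pi(B)$.

If $\psi$ is a rule body, these outputs also satisfy the head. Keep only the marks of the head variables, duplicating and renumbering them as needed. The resulting pattern justifies the derived atom. By induction on derivations, all atoms of $\Pi(\hat A)$ with predicates occurring in $P$ are justified.

If $\Pi(\hat A)\models Q$, apply the same argument to a true disjunct. The final pattern has a solution, so $\Pi(B)\models Q$, contrary to the assumption. Hence $\hat A$ is $P$-free, and Lemma 4 is proved. ∎

## 5 Discussion

### 5.1 Guards, equivalences and BDD

Suppose that $\Pi$ is regular, and that each predicate in its heads either is unary or is made an equivalence relation by rules of $\Pi$. Then every tree-like theory over $\Pi$ is FC.

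By Lemmas 6 and 7 and Theorem 2, it suffices to check that $M$ is balanced for every link. This is trivial for unary predicates. It holds for underived predicates because their atoms involve only consecutive positions. For an equivalence relation, suppose that $a$ is equivalent to the shifts of $b$ by $jp$ for all large $j$, or for all large $-j$. Then two consecutive such shifts of $b$ are equivalent. By shift invariance, all shifts of $b$ by multiples of $p$ are equivalent, so the two limiting truth values agree.

The case $\Pi=\emptyset$ recovers FC for frontier-guarded TGDs. It also shows that a union of CQs never enforces an ordering.

The intended route from orderings to BDD now works for tree-like theories. Let $\mathcal T$ be BDD, let $Q'$ be the rewriting of $Q$ into a union of CQs, and put $P=(\emptyset,Q')$. If $(\mathcal T,D,Q)$ has a countermodel, then $D$ maps to a template $B$ for $P$. By Lemmas 2 and 3, $B$ is ω-categorical and has no SOP. (Its existence also follows the line of [CSS99].)

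Since $B$ is $P$-free, $Q$ fails in $Chase(B,\mathcal T)$. So $Q'$ fails there too, as it implies $Q$ in models of $\mathcal T$. By the definition of a template, each rule head that holds in this chase at a tuple of $B$ already holds in $B$. Hence $B$ is a countermodel.

Thus every BDD theory has countermodels of the kind required in Theorem 1. For tree-like BDD theories we get FC, which includes the constant-free case of the main theorem of [GM13].

### 5.2 Why the existential rules must be allowed to vary

Let $\Pi$ consist of the following rules, where several atoms on the right abbreviate several rules.

1. $\Rightarrow S(x,x),\ G(x,x,w),\ H(x,x,w)$
2. $S(x,y),E(w,x)\Rightarrow G(x,y,w)$
3. $G(x,y,w),E(v,w)\Rightarrow G(x,y,v)$
4. $G(x,y,x)\Rightarrow H(x,y,y)$
5. $H(x,y,w),E(v,w)\Rightarrow H(x,y,v)$
6. $H(x,y,w),U(w),E(x',x),E(y',y)\Rightarrow S(x',y')$
7. $S(x,y),U(y),E(v,x)\Rightarrow S(u,u'),\ G(u,u',u''),\ H(u,u',u'')$

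Let $\mathcal T$ be $\Pi$ with $E(x,y)\Rightarrow\exists z\,E(y,z)$, and let $Q$ be the existential closure of the body of rule 7. The backward propagation in rule 6 is that of [OT26]. Rules 2–5 allow it only after a test, and rule 1 waives the test on the diagonal.

Call $(x,y)$ *fatal* if $x$ lies on an $E$-cycle and $y$ is reachable from $U$. An $S$-atom on a fatal pair implies $Q$. This is immediate if $y\in U$. Otherwise rules 2–6 derive an $S$-atom on a fatal pair whose second element is closer to $U$.

**$\mathcal T$ is not FC.** The chase of $\{U(a),E(a,b)\}$ is a ray on which $S$ is the diagonal, so $Q$ fails there. In a finite model, some $x$ reachable from $a$ lies on a cycle. Then $(x,x)$ is fatal, so $Q$ holds.

**$\mathcal T$ defines no ordering.** For any finite $D$, the chase attaches finitely many outgoing rays to $D$. By induction on derivations, the relations $S,G,H$ are either full, or consist of the atoms from rule 1 and some atoms over $D$. So the chase is first-order definable, with parameters, in a graph of bounded degree. Such graphs are stable, so no formula totally orders an infinite subset of the chase.

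**$\Pi$ is regular.** In a finite $A$, call $(x,y)$ *supported* if $A$ has a $G$- or $H$-atom beginning with $x,y$. Run rules 1–6, allowing rule 6 only for pairs $(x,y)$ that are diagonal or supported. Let $Z$ be the set of supported pairs for which $\exists w\,(H(x,y,w)\wedge U(w))$ is derived. It is a set of guarded pairs.

Given $Z$, the relation $S$ is first-order definable, and $G,H$ are definable by reachability. The set $Z$ is the least one closed under the resulting monotone MSO-definable operator. So the outcome of this restricted run is GSO-definable.

If the outcome satisfies $Q$ or has an $S$-atom on a fatal pair, then $S,G,H$ are full in $\Pi(A)$. Otherwise the outcome is already $\Pi(A)$, since a pair that is neither diagonal nor supported can pass the test only if it is fatal and belongs to $S$. Hence all relations of $\Pi(A)$ are GSO-definable.

### 5.3 Beyond tree-like theories

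The cover in Section 4 provides witnesses only for tuples that are guarded before the datalog rules are run. This is why we need Definition 3. Our results do not address existential rules with other frontiers, and in particular do not prove the BDD/FC conjecture in general.

The theory of Section 5.2 uses ternary predicates. We do not know whether the ordering conjecture, in its original form, holds for tree-like theories over regular programs when all predicates are at most binary.
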